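# Stability of Split Ribosome Pools by Comparing Flows Across a Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genes of a host cell and of a synthetic circuit draw on a limited supply of ribosomes, and orthogonal ribosomes divide this supply into several pools. Miller, Al-Radhawi and Sontag described the resulting competition by the Orthogonal Ribosomal Flow Model (ORFM). They proved that a weighted $\ell^1$ norm of the velocity is a Lyapunov function. They also proved that each positive ribosome total has a unique steady state, which is positive and globally asymptotically stable among states with that total. We give a short, self-contained proof of both statements, based on one comparison of fluxes across a cut in the network. It needs no Jacobian, Perron–Frobenius theory, monotone systems theory, persistence criterion or Brouwer theorem. The rate constants are assumed positive. The initiation functions are assumed continuous, nonnegative and nondecreasing and, for the second statement, zero exactly at zero.

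## I. Introduction

A ribosome makes a protein by attaching to a strand of mRNA, advancing codon by codon, and detaching at the far end. While it is attached it is unavailable to other strands, so the genes of a cell are coupled through their supply of free ribosomes. Orthogonal ribosomes are engineered to translate only designated strands, which gives a synthetic circuit a pool of its own.

Miller, Al-Radhawi and Sontag [1] introduced the ORFM to describe this arrangement and proved that it is globally asymptotically stable for each ribosome total. Their proof lifts the model to a reaction network and then draws on several general theorems about such networks.

We prove their theorem directly, for positive rate constants and continuous nondecreasing initiation functions that vanish exactly at zero. Take two solutions with the same total, and consider the set of pools and codons where the first holds more ribosomes than the second. The first solution sends at least as much out of this set as the second, and receives at most as much. At positive times one of these comparisons is strict, so distinct solutions move closer together. Comparing a solution with its own time shift gives the Lyapunov function. Compactness gives existence, uniqueness and attractivity of the steady state in one step.

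Section II reviews earlier stability arguments and identifies the ideas borrowed from them. Section III gives the model and the theorem, and Section IV concludes. The complete proof is in the Appendix.

## II. Stability of Ribosomal Flow Models

### A. Pools and Compartments

The Ribosomal Flow Model of Reuveni *et al.* [2] describes a single strand. Raveh *et al.* [3] connected several strands to one pool, and proved global stability and $\ell^1$ nonexpansion using boundary-repelling estimates and the theory of cooperative systems. Szederkényi *et al.* [4] treated strongly connected networks of compartments with finite capacities, combining these methods with an analysis of siphons.

The general convergence theorem for irreducible cooperative systems with an increasing first integral is due to Mierczyński; see [5, Theorem 10]. It concerns $C^1$ systems on open sets, and rests on strong monotonicity and on a Finsler metric contracted by the linearized flow.

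### B. Lyapunov Functions and Contraction

The sum of the absolute velocities was used as a Lyapunov function for compartmental systems by Maeda, Kodama and Ohta [6]. For the ORFM, [1] checks it region by region as a robust Lyapunov function in the sense of [7]. The Perron–Frobenius theorem then shows that one reduced Jacobian is nonsingular. Results from [7], [8] extend this to the other Jacobians and deduce global stability. Existence comes from Brouwer's theorem, and positivity from the siphon criterion of [9].

The work closest to our proof is the following.

- Como, Lovisari and Savla [10, Lemma 1] prove an $\ell^1$ contraction principle for monotone conservation laws, under sign conditions on the partial derivatives of a Lipschitz vector field. Our Lemma 2, including its use of connectivity to obtain strictness, is a version of that principle.
- Duvall *et al.* [11] deduce global convergence of reaction networks from compactness and strict decrease of distances. They obtain the strict decrease from strong monotonicity of a lifted system. The compactness step goes back to Edelstein [12], and we reproduce a standard argument for it.
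- The sign test at an empty or full compartment in our Lemma 1 is the one used in [4, Lemma 5.1] to prove that the interior is invariant.

Our contribution is to show how little is needed to join these ideas. Applied at an arbitrary positive time, the sign test also handles solutions that start on the boundary, so no repelling estimate is required. Strict decrease can then be read off a single edge, without differentiating any rate or finding a steady state first.

## III. Orthogonal Ribosomal Flow Model

### A. Formulation

There are $M\ge1$ ribosome species with free pools $z_1,\dots,z_M$, and a pool $z_E$ of ribosomes not yet assigned to a species. Each pool $p$ serves finitely many strands. Strand $(p,i)$ has multiplicity $m^{pi}$ and $n^{pi}\ge1$ codons, with occupancies $x^{pi}_j$. Omitting the superscript $pi$, its fluxes are

$$
r_0=\lambda_0G(z_p)(1-x_1),\qquad r_j=\lambda_jx_j(1-x_{j+1})\quad(0<j<n),\qquad r_n=\lambda_nx_n,
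$$

where $G$ is the initiation function of the strand. The ORFM is

$$
\begin{aligned}
\dot z_E&=\sum_p\big(k_p^-z_p-k_p^+z_E\big),\\
\dot z_p&=k_p^+z_E-k_p^-z_p+\sum_i m^{pi}\big(r^{pi}_{n^{pi}}-r^{pi}_0\big),\\
\dot x^{pi}_j&=r^{pi}_{j-1}-r^{pi}_j,\qquad 1\le j\le n^{pi}.
\end{aligned}\tag{1}
$$

All constants $k_p^\pm$, $\lambda_j^{pi}$ and $m^{pi}$ are positive. (Two indices are interchanged in the inflow term of equation (4e) of [1]. We use the conservative form that appears in equations (1) and (11) of that paper.)

A *state* has nonnegative pools and occupancies in $[0,1]$. A *solution* is a $C^1$ curve of states satisfying the equations. Solutions conserve the total

$$
N_r=z_E+\sum_pz_p+\sum_{p,i}m^{pi}\sum_jx_j^{pi}.
$$

### B. Compartmental Form

Call each pool and each codon a *compartment*. The content $u_a$ of compartment $a$ is $z_E$, $z_p$ or $m^{pi}x_j^{pi}$. Its capacity $c_a$ is $\infty$ for a pool and $m^{pi}$ for a codon. It is *empty* if $u_a=0$ and *full* if $u_a=c_a$. In particular, a pool is never full.

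Draw edges $E\to p$ and $p\to E$ with fluxes $k_p^+z_E$ and $k_p^-z_p$. For each strand, draw the cycle from pool $p$ through the codons and back to $p$, with fluxes $m^{pi}r_j^{pi}$. The first edge of this cycle is an *initiation edge*.

This graph is strongly connected. Moreover, each compartment has a *return path* to $E$ that uses no initiation edge: go down the strand, into the pool, and on to $E$.

Writing $R_{ab}$ for the flux on the edge $a\to b$ turns (1) into

$$
\dot u_a=\sum_{b:\,b\to a}R_{ba}(u_b,u_a)-\sum_{b:\,a\to b}R_{ab}(u_a,u_b).\tag{2}
$$

Only three properties of the fluxes will be used.

- **(A1)** $R_{ab}$ is continuous, nonnegative, nondecreasing in $u_a$ and nonincreasing in $u_b$.
- **(A2)** $R_{ab}=0$ if and only if $a$ is empty or $b$ is full.
- **(A3)** If $a\to b$ is not an initiation edge and $b$ is not full, then $R_{ab}$ is strictly increasing in $u_a$.

### C. Stability

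**Theorem 1** (cf. [1, Theorem 1]). *Consider (1), with every $G^{pi}$ continuous, nonnegative and nondecreasing.*

*(1) The function*

$$
V(x,z)=|\dot z_E|+\sum_p|\dot z_p|+\sum_{p,i}m^{pi}\sum_j|\dot x_j^{pi}|
$$

*is a Lyapunov function: it is nonnegative, vanishes exactly at steady states, and is nonincreasing along solutions.*

*(2) Suppose also that each $G^{pi}$ vanishes exactly at $0$, and fix $N_r>0$. Among the states with total $N_r$ there is exactly one steady state. Its pools are positive, its occupancies lie in $(0,1)$, and it is globally asymptotically stable in this set of states, boundary included.*

*More generally, for arbitrary fluxes in (2), part (1) holds under (A1) and part (2) holds under (A1)–(A3).*

The hypothesis in part (2) says that initiation on an unblocked strand occurs exactly when its pool is nonempty. In [1] it is part of the kinetic assumptions adopted from [7]. It cannot simply be dropped. If $G^{pi}(0)>0$, the equations can drive a pool negative. If $G^{pi}$ vanishes on $[0,N_r]$, no steady state with total $N_r$ is positive.

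The last sentence of the theorem covers the general kinetics in the appendix of [1]. Those rates are $C^1$, vanish when a reactant is absent, and have positive partial derivatives when their reactants are present, so they satisfy (A1)–(A3). Theorem 1 also admits $G(z)=\min(z,1)$, which is not strictly increasing, and $G(z)=\sqrt z$, which is not Lipschitz.

## IV. Conclusion

Both parts of the ORFM stability theorem follow from comparing the fluxes of two solutions across one cut. The argument handles all strand lengths and multiplicities, and all kinetics satisfying (A1)–(A3), at once. Its only outside tools are Peano's existence theorem, one-variable calculus for Lipschitz functions, and compactness. It gives convergence that is uniform over initial states with a given total, but no rate. It does not address the cross-talk model, whose stability is posed as a separate question in [1].

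## Appendix: Proof of Theorem 1

By inspection, the fluxes of (1) satisfy (A1) and (A3), and they satisfy (A2) under the hypothesis of part (2). We may therefore work with (2). Put

$$
\|u\|=\sum_a|u_a|,\qquad \Omega=\Big\{u:\ 0\le u_a\le c_a\text{ for all }a,\ \ \sum_au_a=N_r\Big\}.
$$

The set $\Omega$ is compact. It is nonempty because all ribosomes can be placed in $E$.

**Lemma 1.** *Assume (A1), (A2) and $N_r>0$. From each point of $\Omega$ there is a solution defined for all $t\ge0$. Along any solution in $\Omega$, no compartment is empty or full at any time $t>0$.*

*Proof.* Extend the fluxes continuously to all real arguments by replacing each $u_a$ with the nearest point of $[0,c_a]$. Peano's theorem gives a maximal trajectory of the extended equation. It satisfies $\dot u_a\ge0$ whenever $u_a\le0$, and $\dot u_a\le0$ whenever $u_a\ge c_a$, and its total is constant. Hence it stays in the compact set $\Omega$ and exists for all $t\ge0$.

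Now take any solution, and suppose that $a$ is empty or full at a time $t>0$. Then $u_a$ has an extremum at $t$, so $\dot u_a(t)=0$ and the total inflow of $a$ equals its total outflow. One of these is zero by (A2). Thus every flux into or out of $a$ vanishes at time $t$.

If $a$ is full, (A2) forces its successors to be full. Repeating this along the return path makes $E$ full, which is impossible. If $a$ is empty, (A2) forces its predecessors to be empty. By strong connectivity every compartment is then empty, contrary to $N_r>0$. $\square$

**Lemma 2.** *Let $u,v$ be solutions in $\Omega$, and let $D(t)=\|u(t)-v(t)\|$. Under (A1), $D$ is nonincreasing. Under (A1)–(A3), if $D(0)>0$ then $D(t)<D(0)$ for all $t>0$.*

*Proof.* The function $D$ is locally Lipschitz, so it is differentiable almost everywhere and is the integral of its derivative. Fix a time $t>0$ at which it is differentiable. Exchanging $u$ and $v$ if necessary, assume $u_E(t)\le v_E(t)$. Then the fixed set

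$$
S=\{a:\ u_a(t)>v_a(t)\}
$$

does not contain $E$. Because the two totals agree, at every time we have

$$
2\sum_{a\in S}(u_a-v_a)=\sum_{a\in S}(u_a-v_a)-\sum_{a\notin S}(u_a-v_a)\le D.
$$

Equality holds at time $t$, so the two sides have the same derivative there. When (2) is summed over $S$, edges inside $S$ cancel. With $\Delta_{ab}=R_{ab}(u_a,u_b)-R_{ab}(v_a,v_b)$ evaluated at $t$, this gives

$$
\tfrac12\dot D(t)=\sum_{a\to b\text{ entering }S}\Delta_{ab}\;-\sum_{a\to b\text{ leaving }S}\Delta_{ab}.\tag{3}
$$

On an edge leaving $S$ we have $u_a>v_a$ and $u_b\le v_b$, so (A1) gives

$$
R_{ab}(u_a,u_b)\ge R_{ab}(v_a,u_b)\ge R_{ab}(v_a,v_b).\tag{4}
$$

Thus $\Delta_{ab}\ge0$. On an edge entering $S$ we have $u_a\le v_a$ and $u_b>v_b$, so likewise $\Delta_{ab}\le0$. Hence $\dot D(t)\le0$, which proves the first claim.

Now assume (A1)–(A3) and $D(t)>0$. Then $N_r>0$, and $S$ is nonempty because the totals agree. The return path from a member of $S$ to $E$ must leave $S$, along an edge $a\to b$ that is not an initiation edge. By Lemma 1, $u_b(t)<c_b$. So (A3) makes the first inequality in (4) strict, and (3) gives $\dot D(t)<0$. If $D(0)>0$, this applies almost everywhere on an initial interval, which proves the second claim. $\square$

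*Proof of part (1).* We have $V=\|\dot u\|$, which is nonnegative and vanishes exactly at steady states. Apply Lemma 2 to a solution $u$ and its shift $u(\cdot+h)$. For $s\le t$ and small $h>0$,

$$
\|u(t+h)-u(t)\|\le\|u(s+h)-u(s)\|.
$$

Dividing by $h$ and letting $h\downarrow0$ gives $\|\dot u(t)\|\le\|\dot u(s)\|$.

*Proof of part (2).* Solutions exist by Lemma 1. By Lemma 2 they are unique and depend continuously on the initial state. They therefore define continuous maps $\phi_t:\Omega\to\Omega$ with $\phi_{s+t}=\phi_s\circ\phi_t$. The nonempty compact sets $\phi_t(\Omega)$ decrease with $t$, so

$$
K=\bigcap_{t\ge0}\phi_t(\Omega)
$$

is nonempty and compact. Continuous maps commute with decreasing intersections of compact sets, so $\phi_s(K)=K$ for every $s\ge0$.

Choose two points of $K$ at maximal distance. If they were distinct, their preimages in $K$ under $\phi_1$ would be farther apart still, by Lemma 2. Hence $K$ is a single point $e$.

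Since $\phi_s(e)=e$ for all $s$, this point is a steady state. Every steady state in $\Omega$ belongs to $K$, so there is no other. By Lemma 1, no compartment of $e$ is empty or full. By Lemma 2, the distance from a solution to $e$ never increases, so $e$ is stable. Finally, the compact sets $\phi_t(\Omega)$ decrease to $\{e\}$, so every neighborhood of $e$ contains them for all large $t$. Thus all solutions in $\Omega$ converge to $e$, uniformly in the initial state. $\blacksquare$
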